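\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{fact}{Fact}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\reg}{\textup{Regret}}
\newcommand{\EVaR}{\textup{EVaR}}
\newcommand{\st}{\le_{\mathrm{st}}}

\title{Risk-Sensitive Reinforcement Learning: A Risk-Memory Dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which risk-sensitive objectives can be learned by a model-free algorithm in episodic Markov decision processes with $S$ states, $A$ actions and horizon $H$. The objective may be any monotone, H\"older continuous functional of the law of the total reward. Only two things can happen. Either polynomial regret is attainable with $\tilde O(SAH)$ bits of memory, or it requires $\Omega(S^2AH)$ bits, the size of the transition model. The first case holds exactly when every law is worth as much as the best all-or-nothing bet that all exponential utilities rank below it. We give one algorithm for this whole class, and we list its cash-additive members explicitly. The class contains objectives that can be optimized only by randomizing. It contains no expected utility other than the linear and exponential ones. Among law-invariant coherent risk measures, only the mean can be learned with both polynomial regret and subquadratic memory.
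\end{abstract}

\section{Introduction}

Risk-sensitive reinforcement learning (RL) replaces the expected total reward by a functional $\rho(\mu)$ of its law $\mu$. Fei, Yang, Chen, Wang and Xie \cite{fei20} gave the first regret bounds for the exponential utility
\begin{equation}
U_\beta(\mu)=\frac1\beta\log\int e^{\beta x}\,d\mu(x).\label{eq:U}
\end{equation}
They showed that risk sensitivity is costly in samples. It costs nothing in memory: their algorithm RSQ keeps $O(SAH)$ numbers, as ordinary Q-learning does. RSQ is thus \emph{model-free} in the standard sense \cite{strehl06,jin18}, meaning that it uses far less space than the $S^2AH$ entries of the transition model. For other objectives, such as the conditional value-at-risk (CVaR), the known algorithms estimate a model or keep a whole function of the accumulated reward at every state. We ask for which objectives this can be avoided.

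There are two difficulties. First, the known uniqueness theorems for \eqref{eq:U} \cite{ks09,marthe23} concern Bellman recursions, and an algorithm with little memory need not follow a Bellman recursion for its objective. Second, a lower bound for \emph{every} remaining objective must construct hard instances from a functional that has no formula, no convexity and no derivatives.

The answer is expressed through two-point laws. A \emph{bet} pays some $x\ge0$ with probability $p$ and nothing otherwise. We call $\rho$ a \emph{bet envelope} if, for every law $\mu$,
\begin{equation}
\rho(\mu)=\max\big\{\rho(\tau):\ \tau\text{ is a bet and }U_\beta(\tau)\le U_\beta(\mu)\text{ for all }\beta\in\R\big\}.\label{eq:env}
\end{equation}
We prove that every bet envelope can be learned with $\tilde O(SAH)$ bits, by solving the problem \eqref{eq:U} for one value of $\beta$ after another. For every other monotone continuous objective, an algorithm with fewer than $cS^2AH$ bits has linear regret, with a slope that is only polynomially small in $S$. Hence whatever can be learned model-free can be learned from exponential utilities alone.

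\paragraph*{Our contributions.}
\begin{itemize}
\item We give an algorithm with nearly linear memory for all bet envelopes (Theorem \ref{thm:upper}).
\item We prove an $\Omega(S^2AH)$ memory lower bound for all other objectives (Theorem \ref{thm:lower}). It holds with unlimited computation and is tight up to a logarithm.
\item We deduce the dichotomy (Theorem \ref{thm:main}), and we work it out for cash-additive objectives, expected utilities and coherent risk measures (Theorem \ref{thm:cash} and Corollary \ref{cor:classic}).
\end{itemize}

\paragraph*{Related work.}
The bounds of \cite{fei20} were sharpened in \cite{fei21,liang22,ev26}. Other objectives are usually handled by adding the accumulated reward to the state \cite{bo11,br14}. This gives model-based regret bounds \cite{bastani22,wang23,chen26} and Q-learning with tables that grow with the accuracy \cite{muni26}. Model-based and model-free methods were separated under function approximation in \cite{sun19}, with a different notion of model-free. We know of no published classification of objectives by the memory needed to learn them.

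The closest result is due to Marthe, Garivier and Vernade \cite{marthe23}: among continuous functionals, only monotone transforms of \eqref{eq:U} are optimized by distributional dynamic programming. Related characterizations appear in \cite{ks09,rowland19,ben26}. These results restrict the form of the algorithm. Ours restricts only its memory, and the resulting class is strictly larger. The entropic value-at-risk (EVaR) \cite{aj12} is known to have optimal Markov policies, found by a search over $\beta$ \cite{hau23}. The work \cite{marthe25} proposes to approximate other objectives by the best policy on the front of $U_\beta$-optimal policies. Our algorithm builds on this idea, adding mixtures, exploration and evaluation in small space.

We borrow several tools. The order defined by all $U_\beta$ is central in \cite{mu24}. Lemma \ref{lem:tangent} is a case of the Markov--Krein theory of principal representations \cite{karlin66}. Lemma \ref{lem:local} is in the spirit of the mean value inequalities of \cite{cl94}. Lemma \ref{lem:lot} quantifies the classical fact that only linear and exponential utilities rank lotteries independently of wealth; see \cite{bell88}. Our exploration routine combines batched Q-learning \cite{strehl06,zhang20} with the indicator rewards of \cite{jin20}.

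\paragraph*{Notations.}
Let $[n]=\{1,\dots,n\}$. The symbol $\lesssim$ hides constants, and $\tilde O$ hides logarithms. Let $\cL_B$ be the set of probability laws on $[0,B]$, and let $\cL=\bigcup_B\cL_B$. We write $\bar F_\mu(y)=\mu((y,\infty))$, and $\mu\st\nu$ if $\bar F_\mu\le\bar F_\nu$. The Wasserstein distance is $W(\mu,\nu)=\int|\bar F_\mu-\bar F_\nu|$; it makes $\cL_B$ compact. The translate of $\mu$ by $x$ is $\mu\oplus x$.

\section{Problem setup}

\subsection{Episodic MDPs and objectives}

An episodic Markov decision process (MDP) has $S$ states, $A$ actions, horizon $H$, unknown kernels $P_h(\cdot\,|\,s,a)$ and known deterministic rewards $r_h(s,a)\in[0,1]$. Every episode starts in the same state. A policy $\pi$ may randomize and may depend on the history of the episode. We write $\mu^\pi\in\cL_H$ for the law of its total reward, which includes the effect of its own randomization.

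An \emph{objective} is a map $\rho:\cL\to\R$ that is nondecreasing for $\st$ and $W$-continuous on each $\cL_B$. Its modulus of continuity is
\[
\omega_B(r)=\sup\{|\rho(\mu)-\rho(\nu)|:\ \mu,\nu\in\cL_B,\ W(\mu,\nu)\le r\}.
\]
The objective is \emph{H\"older} if for each $B$ there are $C,\alpha>0$ with $\omega_B(r)\le Cr^\alpha$. Examples are $U_\beta$, CVaR, spectral risk measures with bounded spectrum, and expected utilities with a nondecreasing, locally Lipschitz utility function.

\subsection{Regret and memory}

Let $\rho^*=\max_\pi\rho(\mu^\pi)$. The maximum exists because the laws $\mu^\pi$ form a polytope. If $\pi^k$ is the policy of episode $k$, then
\[
\reg(K)=\sum_{k\in[K]}\big[\rho^*-\rho(\mu^{\pi^k})\big].
\]
An algorithm \emph{uses $m$ bits} if it carries a string $z_k\in\{0,1\}^m$ between episodes. The policy $\pi^k$ is any function of $z_k$, $k$ and a random seed. The next string is any function of these and of the observed trajectory. Both functions may depend on $\rho,S,A,H,K$ and the rewards.

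An algorithm has \emph{polynomial regret} if for all $A,H$ there are $C,\alpha>0$ such that $\E\,\reg(K)\le CS^CK^{1-\alpha}$ for all $S$, $K$ and all MDPs. It has \emph{subquadratic memory} if for all $A,H$ there are $C,\alpha>0$ such that it uses at most $CS^{2-\alpha}\log^C(2K)$ bits. We allow any dependence on $H$, since the regret is already exponential in $H$ for \eqref{eq:U} \cite{fei20,liang22}.

\subsection{Exponential utilities and bets}

We let $U_0$ be the mean. It is classical \cite{hm72,br14} that the maximum of $U_\beta(\mu^\pi)$ over all policies is given by the recursion
\begin{equation}
Q_h(s,a)=r_h(s,a)+U_\beta\big(\text{law of }V_{h+1}(s'),\ s'\sim P_h(\cdot\,|\,s,a)\big),\qquad V_h(s)=\max_aQ_h(s,a),\label{eq:bell}
\end{equation}
with $V_{H+1}=0$. Any policy supported on the maximizing actions attains it.

Write $\nu\preceq\mu$ if $U_\beta(\nu)\le U_\beta(\mu)$ for all $\beta\in\R$, and denote bets by $\tau_{p,x}=(1-p)\delta_0+p\delta_x$. For $\mu\in\cL_B$, the bets $\tau\preceq\mu$ form a compact subset of $\cL_B$ that contains $\delta_0$. So the maximum in \eqref{eq:env} exists. A bet envelope is nondecreasing for $\preceq$, by transitivity.

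\section{Algorithms}

Fix $\eta$ such that $1/\eta\ge8$ is an integer. For a large universal integer $C_0$, set
\[
\theta=\frac{\eta}{2SH},\qquad \xi=\frac{\theta}{8H},\qquad n=\Big(\frac{SAH}{\eta}\Big)^{C_0},\qquad K_0=\frac{4nSAH}{\theta},\qquad L=\eta^{-2}.
\]
Let $\beta_0<\dots<\beta_J$ be the multiples of $\eta/H^2$ in $[-L,L]$. Let $\cT$ be the set of bets $\tau_{p,x}$ in which $p\le1-\eta$ and $x\le H$ are multiples of $\eta$.

\subsection{Sampling one transition}

Algorithm \ref{alg:row} learns to reach a given state and collects $n$ transitions from it. Storing a route to every state would take quadratic memory, so each call learns its route afresh.

\begin{algorithm}[ht]
\caption{$\textsc{Row}(h_0,s_0,a_0)$}\label{alg:row}
\begin{algorithmic}[1]
\State $Q_h\equiv1$ for $h<h_0$. Write $V_h(s)=\max_aQ_h(s,a)$ for $h<h_0$, and $V_{h_0}(s)=\ind\{s=s_0\}$
\For{$K_0$ episodes}
\State Act greedily for $Q_h$ at steps $h<h_0$, and play $a_0$ afterwards
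\State If $s_{h_0}=s_0$, add $s_{h_0+1}$ to a histogram, unless it already has $n$ entries
\For{$h=1,\dots,h_0-1$}
\State Add $V_{h+1}(s_{h+1})$ to the running sum of $(h,s_h,a_h)$
\If{this sum has $n$ terms, with average $v$}
\State $Q_h(s_h,a_h)\gets\min\{1,\ \xi\lceil v/\xi\rceil+\xi\}$, and reset the sum
\EndIf
\EndFor
\EndFor
\State \Return the normalized histogram if it has $n$ entries, and $\delta_{s_0}$ otherwise
\end{algorithmic}
\end{algorithm}

\subsection{Sweeping the risk parameter}

\begin{algorithm}[ht]
\caption{\textsc{RiskSweep}}\label{alg:sweep}
\begin{algorithmic}[1]
\For{$j=0,\dots,J$}
\State Run \eqref{eq:bell} with $\beta=\beta_j$, computing each backup to within $\eta/(4H)$
\Statex \qquad\quad and using a fresh call $\textsc{Row}(h,s,a)$ in place of $P_h(\cdot\,|\,s,a)$
\State Let $\pi_j$ be the greedy policy
\For{$q=0,\eta,\dots,1$, provided that $j\ge1$}
\State Let $\pi$ follow $\pi_j$ for the whole episode with probability $q$, and $\pi_{j-1}$ otherwise
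\State Keep $\pi$ if $\rho(\textsc{Score}(\pi))$ is the largest seen so far
\EndFor
\EndFor
\State Play the kept policy in all remaining episodes
\Statex
\Function{Score}{$\pi$}
\For{$\tau\in\cT$, and for $\beta\in\{\beta_0,\dots,\beta_J\}$}
\State Run $\pi$ for $n$ fresh episodes, with empirical law $\hat\mu$ of the total reward
\State Test $U_\beta(\tau)-U_\beta(\hat\mu)$: accept if it is $\le0$, reject if it is $>\eta$, and do either in between
\EndFor
\State \Return a $\rho$-best bet among those accepted for every $\beta$
\EndFunction
\end{algorithmic}
\end{algorithm}

\paragraph{Mechanism of Algorithm \ref{alg:sweep}.}
By \eqref{eq:env}, it suffices to find a policy whose law dominates, in the order $\preceq$, a bet $\tau$ of value $\rho^*$ that lies below the optimal law. A $U_\beta$-optimal policy is at least as good as $\tau$ at its own parameter $\beta$. The parameters at which a law is worse than a bet always form an interval, so this interval lies on one side of $\beta$. It cannot lie to the left when the sweep begins, nor to the right when the sweep ends. It must therefore vanish along the way. The mixtures make the sweep continuous.

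\paragraph{Memory.}
The algorithm holds $O(1)$ tables of size $SAH$ and one histogram of size $S$. Each row is discarded after one backup. The law $\hat\mu$ is never stored, because $U_\beta(\hat\mu)$ is computed from a running sum. The objective is accessed only through comparisons of two bets.

\section{Main results}

\subsection{Memory upper bounds}

\begin{thm}\label{thm:upper}
There is a universal constant $c>0$ with the following property. For every bet envelope $\rho$, Algorithm \ref{alg:sweep} with a suitable $\eta$ uses $O(SAH\log(2SAHK))$ bits and satisfies
\begin{equation}
\E\,\reg(K)\lesssim K\cdot\omega_{H+1}\big(SAH^2K^{-c}\big).\label{eq:reg}
\end{equation}
For an arbitrary objective, \eqref{eq:reg} is attainable with $O(S^2AH\log(2SAHK))$ bits.
\end{thm}

The proof is in Appendix \ref{app:upper}. The algorithm uses very large values of $|\beta|$, yet it does not pay the factor $e^{|\beta|H}$. It never needs $U_\beta$ of the true law, only $U_\beta$ of some nearby law.

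\subsection{Memory lower bound}

\begin{thm}\label{thm:lower}
Let $\rho$ be an objective that is not a bet envelope. There are constants $c,S_0,H_0>0$, depending only on $\rho$, such that the following holds for $S\ge S_0$, $2\le A\le S$, $H\ge H_0$ and $K\ge1$. For every algorithm that uses at most $cS^2AH$ bits, there is an MDP on which
\[
\E\,\reg(K)\ge cS^{-20}K.
\]
In this MDP no Markov policy, randomized or not, is optimal.
\end{thm}

The proof is in Appendix \ref{app:lower}. From one violation of \eqref{eq:env} we obtain a law near which $\rho$ is bounded above, to second order, by an expected utility that is not exponential. The preferences of such a utility change with wealth. We use this to make the best action an essentially arbitrary function of the step, the state and $\Theta(SA)$ levels of wealth.

\subsection{The dichotomy}

\begin{thm}\label{thm:main}
For a H\"older objective $\rho$, the following are equivalent.
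\begin{enumerate}
\item[(i)] $\rho$ is a bet envelope.
\item[(ii)] Some algorithm has polynomial regret and uses $O(SAH\log(2SAHK))$ bits.
\item[(iii)] Some algorithm has polynomial regret and subquadratic memory.
\item[(iv)] Every MDP has an optimal randomized Markov policy.
\end{enumerate}
The implications (iii)$\Rightarrow$(i)$\Leftrightarrow$(iv) hold without the H\"older assumption.
\end{thm}

The proof is in Appendix \ref{app:main}. In particular, no H\"older objective has an intermediate memory requirement such as $S^{3/2}$.

An objective is \emph{cash-additive} if $\rho(\delta_0)=0$ and $\rho(\mu\oplus x)=\rho(\mu)+x$ for $x\ge0$. Let $U_{-\infty}$ and $U_{+\infty}$ be the minimum and the maximum of the support. For $\lambda>0$, define the risk-averse and risk-seeking entropic values-at-risk
\[
\EVaR^-_\lambda=\sup_{\beta<0}\{U_\beta+\lambda/\beta\},\qquad \EVaR^+_\lambda=\inf_{\beta>0}\{U_\beta+\lambda/\beta\}.
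\]

\begin{thm}\label{thm:cash}
A cash-additive objective is a bet envelope if and only if there are $[0,\infty]$-valued functions $c_-$ and $c_+$ such that
\begin{equation}
\rho=\max\Big\{\sup_{\beta\in[-\infty,0]}\big[U_\beta-c_-(\beta)\big],\ \sup_{\lambda>0}\big[\EVaR^+_\lambda-c_+(\lambda)\big]\Big\}.\label{eq:cash}
\end{equation}
\end{thm}

The proof is in Appendix \ref{app:cash}. Risk aversion and risk seeking enter the bounds of \cite{fei20} symmetrically, but they do not enter \eqref{eq:cash} symmetrically. For example,
\begin{equation}
\rho^\circ(\mu)=\min_{0<\beta\le1}\big\{U_\beta(\mu)+(1/\beta-1)^2\big\}\label{eq:ex}
\end{equation}
is a Lipschitz bet envelope that can strictly prefer a mixture of two laws to both of them (Appendix \ref{app:ex}). So it can be learned model-free, although it is not a supremum of nondecreasing functions of exponential utilities.

\begin{cor}\label{cor:classic}
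No algorithm has both polynomial regret and subquadratic memory in either of the following cases.
\begin{enumerate}
\item[(a)] $\rho(\mu)=\int u\,d\mu$, where $u$ is continuous and nondecreasing, and is not of the form $a+bx$ or $a+be^{\beta x}$.
\item[(b)] $\rho$ is a law-invariant coherent risk measure other than the mean. That is, $\rho$ is monotone, cash-additive, positively homogeneous and superadditive on the bounded random variables of an atomless space. Continuity is not assumed.
\end{enumerate}
\end{cor}

The proof is in Appendix \ref{app:cor}. When such a $\rho$ is H\"older, as CVaR and a sum of two exponential utilities are, Theorem \ref{thm:main} shows that it is not a bet envelope. Its memory requirement is then $\tilde\Theta(S^2AH)$.

\paragraph{Scope.}
We have not optimized the exponents. Theorem \ref{thm:upper} does not give $\sqrt K$ regret, and the constants in Theorem \ref{thm:lower} come from a compactness argument. The lower bound also applies when the environment chooses the initial state of each episode, as in \cite{fei20}. We prove the upper bound only for a fixed initial state; a fixed initial distribution reduces to this case by adding a step.

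\appendix

\section{Preliminaries}

Let $e_\beta(x)=\int_0^xe^{\beta y}dy$, and define
\[
I_\beta(\mu)=\int e_\beta\,d\mu=\int_0^\infty e^{\beta y}\bar F_\mu(y)\,dy.
\]
The functional $I_\beta$ is linear in $\mu$ and ranks laws exactly as $U_\beta$ does.

\begin{fact}\label{fact:basic}
(a) For every integer $k\ge1$, $\omega_B(kr)\le k\,\omega_B(r)$. (b) For $\mu\in\cL_B$, the map $\beta\mapsto U_\beta(\mu)$ is nondecreasing and $B^2/8$-Lipschitz. (c) The map $s\mapsto U_{1/s}(\mu)$ is convex on $(0,\infty)$.
\end{fact}
\begin{proof}
For (a), cut the segment between two laws into $k$ equal parts. Let $\Lambda$ be the cumulant generating function of $\mu$, so that $0\le\Lambda''\le B^2/4$. Part (b) follows from $U_\beta=\int_0^1\Lambda'(t\beta)\,dt$. Part (c) holds because $s\Lambda(1/s)$ is the perspective of a convex function.
\end{proof}

Given a law $\mu$ and a bet $\tau_{p,x}$, put $f=\bar F_\mu-p\,\ind_{[0,x)}$ on $[0,\infty)$. Then $I_\beta(\mu)-I_\beta(\tau_{p,x})=\int e^{\beta y}f$. Since $\bar F_\mu$ is nonincreasing, there is $y_0\in[0,x]$ such that
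\begin{equation}
f\le0\text{ on }(y_0,x),\qquad f\ge0\text{ outside }[y_0,x].\label{eq:sign}
\end{equation}

\begin{lem}[Tangent bet]\label{lem:tangent}
For $\mu\ne\delta_0$ and $\beta\in\R$, exactly one bet $\tau\preceq\mu$ satisfies $U_\beta(\tau)=U_\beta(\mu)$.
\end{lem}
\begin{proof}
Such a bet has $p,x>0$, and $b\mapsto\int e^{by}f$ attains the minimum value $0$ at $\beta$. Hence
\begin{equation}
\int e^{\beta y}f=\int ye^{\beta y}f=0.\label{eq:mom}
\end{equation}
The mean of the density proportional to $e^{\beta y}\ind_{[0,x)}$ increases strictly and continuously from $0$ as $x$ grows. At $x=U_{+\infty}(\mu)$ it is at least the mean of the density proportional to $e^{\beta y}\bar F_\mu$, because $\bar F_\mu$ is nonincreasing. So \eqref{eq:mom} has exactly one solution with $p,x>0$. If $p>1$, then $(y-x)f(y)$ is nonnegative and is positive on $[0,x)$, contradicting \eqref{eq:mom}. The solution is therefore a bet.

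For $b\in\R$, let $\ell$ be the secant line of the convex function $e^{(b-\beta)y}$ through $y_0$ and $x$, or its tangent if $y_0=x$. By \eqref{eq:sign}, $(e^{(b-\beta)y}-\ell(y))f(y)\ge0$. Multiplying by $e^{\beta y}$, integrating and using \eqref{eq:mom} gives $\int e^{by}f\ge0$. Thus $\tau_{p,x}\preceq\mu$.
\end{proof}

\begin{lem}\label{lem:interval}
For $\mu\in\cL$ and a bet $\tau$, the set $\{\beta:U_\beta(\mu)<U_\beta(\tau)\}$ is an interval, possibly empty.
\end{lem}
\begin{proof}
The set is empty if $y_0=x$. Otherwise let $\beta_1<\beta<\beta_2$, with $\beta_1$ and $\beta_2$ in the set. Choose $a_1,a_2$ so that $g(y)=a_1e^{(\beta_1-\beta)y}+a_2e^{(\beta_2-\beta)y}$ equals $1$ at $y_0$ and at $x$. Both coefficients are positive, since otherwise $g$ would be strictly monotone or nonpositive. So $g$ is convex, and $(g-1)f\ge0$ by \eqref{eq:sign}. Hence
$\int e^{\beta y}f\le a_1\int e^{\beta_1y}f+a_2\int e^{\beta_2y}f<0$.
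\end{proof}

\begin{lem}[Sweep]\label{lem:sweep}
Let $Z$ be a connected space. Let $b:Z\to[-L,L]$ be continuous and onto, and let $z\mapsto\nu_z\in\cL_B$ be continuous. Suppose that a bet $\tau$ satisfies $U_{b(z)}(\nu_z)\ge U_{b(z)}(\tau)$ for all $z$. Then some $z$ satisfies $U_\beta(\nu_z)\ge U_\beta(\tau)$ for all $\beta\in[-L,L]$.
\end{lem}
\begin{proof}
Let $Z_+$ be the set of $z$ such that $U_\beta(\nu_z)<U_\beta(\tau)$ for some $\beta\in(b(z),L]$. Define $Z_-$ in the same way with $[-L,b(z))$. Both sets are open, and they are disjoint by Lemma \ref{lem:interval}. Neither equals $Z$, because $b$ takes the values $\pm L$. By connectedness they do not cover $Z$.
\end{proof}

\section{Proof warmup for Theorem \ref{thm:upper}}

Call $(h,s)$ \emph{heavy} if some policy is in state $s$ at step $h$ with probability at least $\theta$.

\begin{lem}\label{lem:event}
If $C_0$ is large enough, the following hold with probability at least $1-\eta$.
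\begin{enumerate}
\item[(a)] Every call $\textsc{Row}(h,s,a)$ with $(h,s)$ heavy returns a law within total variation $\eta/(2H)$ of $P_h(\cdot\,|\,s,a)$.
\item[(b)] Every empirical law in every call $\textsc{Score}(\pi)$ satisfies $\|\bar F_{\hat\mu}-\bar F_{\mu^\pi}\|_\infty\le\eta$.
\end{enumerate}
\end{lem}
\begin{proof}
Fix a call $\textsc{Row}(h_0,s_0,a_0)$ with $(h_0,s_0)$ heavy. For each triple $(h,s,a)$, draw in advance an i.i.d.\ sequence of next states, to be used at successive visits. Split it into batches of $n$. Let $Q^\circ,V^\circ$ be the optimal probabilities of reaching $(h_0,s_0)$. By Hoeffding's inequality, the average of $V^\circ_{h+1}$ over a batch is below $Q^\circ_h(s,a)-\xi$ with probability at most $e^{-2n\xi^2}$. At most $SAHK_0/n=4(SAH)^2/\theta$ batches matter. If none is bad, induction over the updates gives $Q\ge Q^\circ$ throughout the call.

Let $V^k$ denote the values at the start of episode $k$. For each triple, the $Q$-value used during the first batch is $1$. The value used during any later batch is at most the average target of the previous batch plus $2\xi$. Actions are greedy, so for $h<h_0$,
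\[
\sum_{k\le K_0}V^k_h(s^k_h)\le nSA+2\xi K_0+\sum_{k\le K_0}V^k_{h+1}(s^k_{h+1}).
\]
Sum over $h$ and use $V^k_1(s_1)\ge\theta$. The number of visits to $(h_0,s_0)$ is at least $(\theta-2H\xi)K_0-nSAH\ge n$. So the call returns the empirical law of the first $n$ draws. Its total variation error exceeds $\eta/(2H)$ with probability at most $2^Se^{-n\eta^2/(2H^2)}$, by Hoeffding's inequality for each set of states.

By the Dvoretzky--Kiefer--Wolfowitz inequality, each empirical law violates (b) with conditional probability at most $2e^{-2n\eta^2}$. The number of calls and tests is polynomial in $SAH/\eta$ and does not depend on $C_0$. A union bound completes the proof.
\end{proof}

We work on this event, and we write $\varepsilon=\omega_{H+1}(H\eta)$. For $\mu\in\cL_H$, define $\mu^\pm\in\cL_H$ by
\[
\bar F_{\mu^+}=\min\{1,\bar F_\mu+\eta\},\qquad \bar F_{\mu^-}=\max\{0,\bar F_\mu-\eta\}\qquad\text{on }[0,H).
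\]
Then $W(\mu,\mu^\pm)\le H\eta$, $\mu^+(\{H\})\ge\eta$ and $\mu^-(\{0\})\ge\eta$. Any $\hat\mu\in\cL_H$ with $\|\bar F_{\hat\mu}-\bar F_\mu\|_\infty\le\eta$ satisfies $\mu^-\st\hat\mu\st\mu^+$. Moreover, if $\nu\in\cL_H$ has $\nu(\{0\})\ge\eta$, then
\begin{equation}
U_\beta(\nu)\le U_\beta(\mu^+)+\eta\qquad\text{for }|\beta|\ge L.\label{eq:ext}
\end{equation}
Indeed $\log(1/\eta)/L\le\eta$, so $U_\beta(\mu^+)\ge H-\eta$ for $\beta\ge L$, and $U_\beta(\nu)\le\eta$ for $\beta\le-L$.

\begin{lem}\label{lem:solve}
Let $\hat\mu^\pi$ be the law of the total reward of $\pi$ in the MDP formed by the rows used in round $j$. For every policy $\pi$, the laws $\hat\mu^\pi$ and $\mu^\pi$ are within total variation $\eta$, and
\[
U_{\beta_j}\big((\mu^{\pi_j})^+\big)\ge U_{\beta_j}\big((\mu^\pi)^-\big)-\eta/2.
\]
\end{lem}
\begin{proof}
Couple the two trajectories. The true one visits a pair that is not heavy with probability at most $SH\theta=\eta/2$. They separate at a heavy pair with probability at most $\eta/2$. This proves the first claim.

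The backup \eqref{eq:bell} is nonexpansive in the supremum norm. So the computed initial value is within $\eta/4$ of both $\max_\pi U_{\beta_j}(\hat\mu^\pi)$ and $U_{\beta_j}(\hat\mu^{\pi_j})$. Now use $\hat\mu^{\pi_j}\st(\mu^{\pi_j})^+$ and $(\mu^\pi)^-\st\hat\mu^\pi$.
\end{proof}

\begin{lem}\label{lem:score}
If $\rho$ is a bet envelope, then every call satisfies $|\rho(\textsc{Score}(\pi))-\rho(\mu^\pi)|\le3\varepsilon$.
\end{lem}
\begin{proof}
Let $\mu=\mu^\pi$. An accepted bet satisfies $U_\beta(\tau)\le U_\beta(\mu^+)+\eta$ on the grid. Fact \ref{fact:basic}(b) and \eqref{eq:ext} give $\tau\preceq\mu^+\oplus2\eta$. Hence $\rho(\tau)\le\rho(\mu^+\oplus2\eta)\le\rho(\mu)+3\varepsilon$.

Conversely, take a bet $\tau'\preceq\mu^-$ with $\rho(\tau')=\rho(\mu^-)$. Round its parameters down to obtain $\tau\in\cT$ with $\tau\st\tau'$ and $W(\tau,\tau')\le2H\eta$. This bet is accepted in every test, and $\rho(\tau)\ge\rho(\mu)-3\varepsilon$.
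\end{proof}

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

Let $\mu_*$ be an optimal law, and take a bet $\tau\preceq\mu_*^-$ with $\rho(\tau)=\rho(\mu_*^-)\ge\rho^*-\varepsilon$. Put $\nu_j=(\mu^{\pi_j})^+\oplus\eta$. By Lemma \ref{lem:solve}, Fact \ref{fact:basic}(b) and \eqref{eq:ext},
\begin{equation}
U_\beta(\nu_j)\ge U_\beta(\mu_*^-)\ge U_\beta(\tau)\qquad\text{if }|\beta-\beta_j|\le\eta/H^2\text{ or }|\beta|\ge L.\label{eq:near}
\end{equation}
For $z=(1-q)\beta_{j-1}+q\beta_j$ with $q\in[0,1]$, let $\nu(z)=(1-q)\nu_{j-1}+q\nu_j$. By \eqref{eq:near} and the linearity of $I_\beta$, we have $U_\beta(\nu(z))\ge U_\beta(\tau)$ for $\beta=z$ and for $|\beta|\ge L$. Lemma \ref{lem:sweep} with $Z=[-L,L]$ gives a point $z$ with $\tau\preceq\nu(z)$. Hence $\rho(\nu(z))\ge\rho^*-\varepsilon$.

Round $q$ to a multiple of $\eta$. The law of the corresponding candidate policy is within distance $3H\eta$ of $\nu(z)$, so its value is at least $\rho^*-4\varepsilon$. By Lemma \ref{lem:score}, the kept policy has value at least $\rho^*-10\varepsilon$.

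The sweep takes at most $(SAH/\eta)^C$ episodes for a universal $C$. Any single episode costs at most $\omega_{H+1}(H)\le\varepsilon/\eta$. Set $c=1/(C+1)$ and $1/\eta=\lfloor K^c/(SAH)\rfloor$. The sweep then takes at most $\eta K$ episodes. Including the failure event of Lemma \ref{lem:event}, we get $\E\,\reg(K)\le12K\varepsilon$, which implies \eqref{eq:reg}. If this choice gives $1/\eta<8$, take $\eta=1/8$; then \eqref{eq:reg} holds for any algorithm by Fact \ref{fact:basic}(a).

Every table entry has $O(\log n)$ bits. To compute $U_\beta(\hat\mu)$ for $\beta\ne0$, update $y\gets\beta^{-1}\log(e^{\beta y}+e^{\beta R})$ after each total reward $R$, starting from the first one, and subtract $\beta^{-1}\log n$ at the end. The update is $1$-Lipschitz in $y$, and $|y|\le H+H^2\eta^{-1}\log n$. So $O(\log n)$ bits suffice here too. For $\beta=0$ use an ordinary sum. This proves the memory bound.

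For an arbitrary objective, call \textsc{Row} once for each triple, store all the rows, and play a $\rho$-optimal policy of the stored MDP. By the first claim of Lemma \ref{lem:solve}, this policy loses at most $2\varepsilon$. The rest of the argument is the same.\qed

\section{Proof warmup for Theorem \ref{thm:lower}}

In this section and the next, $\rho$ is not a bet envelope, and constants may depend on $\rho$. The \emph{front} of a compact convex set $D$ of laws is the set of its elements that maximize $U_\beta$ over $D$ for some $\beta\in\R$.

\begin{lem}\label{lem:witness}
There are an integer $B\ge2$ and a compact convex set $D\subset\cL_{B-1}$ such that $\max_D\rho$ exceeds the supremum of $\rho$ over the front of $D$.
\end{lem}
\begin{proof}
Let $\mu$ violate \eqref{eq:env}, and let $\cT_\mu$ be the set of bets $\tau\preceq\mu$.

Suppose that $\rho(\mu)<\rho(\tau)$ for some $\tau\in\cT_\mu$. Choose $x>0$ with $\rho(\mu\oplus x)<\rho(\tau)$. The segment between $\tau$ and $\mu\oplus x$ has front $\{\mu\oplus x\}$, so it can serve as $D$.

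Otherwise $\rho(\mu)>\max_{\cT_\mu}\rho$, and in particular $\mu\ne\delta_0$. For small $q>0$, the law $\mu'=(1-q)\mu+q\delta_0$ also has $\rho(\mu')>\max_{\cT_\mu}\rho$, while $I_\beta(\mu')<I_\beta(\mu)$ for all $\beta$. Let $D$ consist of all mixtures over the compact set $\cT_\mu\cup\{\mu'\}$. By Lemma \ref{lem:tangent}, each $I_\beta$ has a unique maximizer on this set, and hence on $D$. That maximizer lies in $\cT_\mu$.
\end{proof}

Let $G_N=\{0,1/N,\dots,B\}$. We regard laws on $G_N$ as vectors.

\begin{lem}[A non-exponential local utility]\label{lem:local}
There is $c>0$ such that, for all large $N$, there are a law $\mu_N$ on $G_N$ and a nondecreasing function $u_N:G_N\to\R$ with the following properties.
\begin{enumerate}
\item[(a)] $\mu_N(y)\ge c/N$ for all $y\in G_N$, and $o_N:=u_N(B)-u_N(0)\ge c$.
\item[(b)] Every law $\mu$ on $G_N$ satisfies $\rho(\mu)\le\rho(\mu_N)+\langle u_N,\mu-\mu_N\rangle+N^3\|\mu-\mu_N\|_2^2$.
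\item[(c)] No subsequence of $v_N(y):=[u_N(\lfloor Ny\rfloor/N)-u_N(0)]/o_N$ converges in $L^1[0,B]$ to a function $a+be_\beta$ with $a,\beta\in\R$ and $b\ge0$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $\rho_F$ be the supremum of $\rho$ over the front of $D$, and let $\gamma=\max_D\rho-\rho_F>0$. Fix $\kappa\in(0,1/4)$ with $\omega_B(4\kappa B)\le\gamma/8$. Let $T_N\nu$ be the law of $\lfloor N(X+Y)\rfloor/N$, where $X\sim\nu$, and $Y$ is independent and uniform on $[0,\kappa]$. For $\nu\in D$ and $z\in[0,1]$, put $\nu^z=(1-z)\nu+z\delta_0$ and
\[
m_N(\nu,z)=(1-2\kappa)\,T_N\nu^z+\kappa\,\mathrm{Unif}(G_N)+\kappa\big[(1-z)\delta_0+z\delta_B\big].
\]
For $N\ge1/\kappa$ we have $W(m_N(\nu,z),\nu^z)\le3\kappa B$. By compactness and continuity, the function
\begin{equation}
\rho(\mu)-N^3\|\mu-m_N(\nu,z)\|_2^2+\gamma z/2\label{eq:pen}
\end{equation}
has a maximizer $(\mu_N,\nu_N,z_N)$ over laws $\mu$ on $G_N$, $\nu\in D$ and $z\in[0,1]$. Write $\bar m_N=m_N(\nu_N,z_N)$ and $u_N=2N^3(\mu_N-\bar m_N)$.

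\emph{Optimality in $\mu$.} Expanding the square gives (b). Comparing with $\mu=\bar m_N$ gives $\|\mu_N-\bar m_N\|_2=O(N^{-3/2})$, since $\rho$ is bounded on $\cL_B$. As $\bar m_N\ge\kappa/(BN+1)$, the first part of (a) follows. We also get $W(\mu_N,\bar m_N)\to0$. Now apply (b) to the law obtained from $\mu_N$ by moving a small mass $t$ from $y$ to $y'>y$. Monotonicity of $\rho$ gives $t(u_N(y')-u_N(y))+2N^3t^2\ge0$. So $u_N$ is nondecreasing.

\emph{The optimal value.} Evaluate \eqref{eq:pen} at a maximizer $\nu$ of $\rho$ on $D$, with $z=0$ and $\mu=m_N(\nu,0)$. This gives $\rho(\mu_N)+\gamma/2\ge\rho_F+7\gamma/8$. For large $N$ we have $W(\mu_N,\nu_N^{z_N})\le4\kappa B$, and therefore
\begin{equation}
\rho(\nu_N)\ge\rho(\nu_N^{z_N})\ge\rho_F+\gamma/4.\label{eq:high}
\end{equation}
Since $\rho(\delta_0)\le\rho_F$, this forces $z_N<1$.

\emph{Optimality in $(\nu,z)$.} The set of pairs $(m_N(\nu,z),z)$ is convex. By the first-order condition, $(\nu_N,z_N)$ maximizes $\langle u_N,m_N(\nu,z)\rangle+\gamma z/2$. Up to a constant, this function is
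\[
(1-z)(1-2\kappa)\langle u_N,T_N\nu-T_N\delta_0\rangle+z(\kappa o_N+\gamma/2).
\]
Because $z_N<1$, the law $\nu_N$ maximizes $\langle u_N,T_N\nu\rangle$ over $D$. Comparison with $z=1$ gives
\begin{equation}
o_N\ge\langle u_N,T_N\nu_N-T_N\delta_0\rangle\ge\kappa o_N+\gamma/2.\label{eq:flat}
\end{equation}
This completes (a).

\emph{Proof of (c).} Let $\bar v_N(x)=\kappa^{-1}\int_x^{x+\kappa}v_N$ on $[0,B-1]$. Then $\nu_N$ maximizes $\int\bar v_N\,d\nu$ over $D$, and \eqref{eq:flat} gives $\int\bar v_N\,d\nu_N-\bar v_N(0)\ge\kappa$. Suppose that $v_N\to a+be_\beta$ along a subsequence, and pass to a further subsequence with $\nu_N\to\nu_\infty$. Then $\bar v_N$ converges uniformly to a function $a'+b'e_\beta$ with $b'\ge0$. The last inequality shows that $b'>0$. Hence $\nu_\infty$ maximizes $I_\beta$ over $D$, so $\rho(\nu_\infty)\le\rho_F$. This contradicts \eqref{eq:high}.
\end{proof}

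\begin{lem}[Preferences change with wealth]\label{lem:lot}
After decreasing $c$, the following holds for all large $N$. There are laws $\Gamma_0,\Gamma_1,\Gamma_2$ on $G_N\cap[0,B-c]$ such that, for $1\le i\le cN$, the numbers $g_j(i)=\sum_y\Gamma_j(y)\,u_N(y+i/N)$ satisfy
\[
g_1(i)-g_0(i)=f_it_i,\qquad g_1(i)-g_2(i)=f_i.
\]
Here $f_i\ge c$, $t_i\in[1/2,1]$, and consecutive values satisfy $t_{i+1}-t_i\ge c/N$.
\end{lem}
\begin{proof}
The claim weakens as $c$ decreases. So it suffices to show that every subsequence has a further subsequence along which the claim holds for some $c$. By Helly's theorem we may assume that $v_N\to v$ in $L^1$, with $v$ nondecreasing.

For $\phi\in C_c^\infty(0,B)$, let $\Phi_\phi(w)=-\int_0^B\phi'(y-w)v(y)\,dy$. Define $\Phi^N_\phi$ in the same way with $v_N$. Then $\Phi^N_\phi\to\Phi_\phi$ in $C^1$. By Lemma \ref{lem:local}(c), $v$ is not almost everywhere constant. So some test function $\psi$ has $\Phi_\psi(0)=1$.

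Suppose that $(\Phi_\phi/\Phi_\psi)'(0)=0$ for all $\phi$. With $\beta=\Phi_\psi'(0)$, this says that $\int\phi''v=-\beta\int\phi'v$ for all $\phi$. Thus $v''=\beta v'$ in the sense of distributions, and $v=a+be_\beta$. This contradicts Lemma \ref{lem:local}(c).

So the derivative is nonzero for some $\phi$. After changing the sign of $\phi$ and adding a multiple of $\psi$, the ratio $\Phi_\phi/\Phi_\psi$ equals $3/4$ at $0$ and has positive derivative there. Choose $w_0>0$ small enough that $\phi$ and $\psi$ are supported in $(0,B-2w_0)$, and that the following hold on $[0,w_0]$ for large $N$: $\Phi_\psi^N\ge1/2$, the ratio $\Phi^N_\phi/\Phi^N_\psi$ lies in $[1/2,1]$, and its derivative is bounded below by a positive constant.

For $y\in G_N$ let $\alpha_\phi(y)=\phi(y)-\phi(y+1/N)$. These numbers are $O(1/N)$ and sum to zero. Since $v_N$ is constant on grid cells,
\[
\sum_y\alpha_\phi(y)\,v_N(y+i/N)=\Phi^N_\phi(i/N)\qquad\text{for }0\le i/N\le w_0.
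\]
The same holds for $\psi$. Let $\Gamma_0$ be uniform on $G_N\cap[0,B-w_0]$. Put $\Gamma_1=\Gamma_0+\epsilon\alpha_\phi$ and $\Gamma_2=\Gamma_1-\epsilon\alpha_\psi$, where the constant $\epsilon>0$ is small enough that these are laws. The claim holds with $f_i=\epsilon o_N\Phi^N_\psi(i/N)$ and $t_i=(\Phi^N_\phi/\Phi^N_\psi)(i/N)$.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

Let $S$ be large and $H\ge4B+10$. Set $\ell=\lfloor S/(4B)\rfloor$ and $N=\ell^2$. Let $n_b=\lfloor c'S\rfloor$, where $c'\in(0,1/10]$ is small enough that $n_bA\le cN$ for all $A\le S$. We call $i\in[n_bA]$ a \emph{wealth level}, and we split the levels into $n_b$ consecutive blocks of size $A$. A \emph{decision pair} is a pair $(h,s)$ with $B+3\le h\le H-B-3$ and $s\in[\lfloor S/2\rfloor]$.

\subsection{Encoding a string in the optimal actions}

For each decision pair and each block, match the $A$ actions with the $A$ levels of the block. Start from the increasing matching, and let one bit decide, for each $k\le\lfloor A/2\rfloor$, whether actions $2k-1$ and $2k$ are swapped. A string $\sigma\in\{0,1\}^d$, with $d\gtrsim S^2AH$, thus specifies a \emph{correct action} for every triple $(h,s,i)$.

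A Hamming ball of radius $d/4$ contains at most a fraction $e^{-d/8}$ of all strings. A greedy choice therefore gives a set $\Sigma$ of at least $2^{d/8}$ strings at pairwise distance at least $d/4$. Two strings in $\Sigma$ disagree about the correct action on at least $1/6$ of the triples.

Fix $\sigma$, a decision pair and an action $a$. Define a continuous piecewise linear function $\varphi_a$ on $[t_1,t_{n_bA}]$ as follows. On the interval spanned by the values $t_i$ of a block, let
\[
\varphi_a(t)=t^2-(t-t_{i(a)})^2,
\]
where $i(a)$ is the level of that block matched with $a$. This is affine in $t$ and takes values in $[0,1]$. Between blocks, interpolate linearly. At each $t_i$, the function of the correct action exceeds that of every other action by at least $(c/N)^2$. All slopes are $O(N)$.

Let $\Theta$ consist of $0$, $1/2$, $1$ and the endpoints of the block intervals, so that $|\Theta|\le2n_b+3$. For a constant $C_1$, we can write
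\begin{equation}
\varphi_a(t)=\sum_{\vartheta\in\Theta}\chi_a(\vartheta)(t-\vartheta)_+,\qquad \sum_{\vartheta\in\Theta}\chi_a(\vartheta)=0,\qquad|\chi_a|\le C_1N.\label{eq:hinge}
\end{equation}
Indeed, the block endpoints supply the changes of slope. The identity $(t)_+-(t-1/2)_+=1/2$ supplies the constant term. The coefficient of $(t-1)_+=0$ is chosen to make the sum vanish.

\subsection{The MDPs}

Any law on $G_N$ can be \emph{paid} in $B+1$ steps, with at most $B\ell+1$ states per step and with rewards that do not depend on the law. Write the outcome as $k/\ell+j/\ell^2$, with $0\le k\le B\ell$ and $0\le j<\ell$. Enter a state $k$ drawn from its marginal, and stay there for $B$ steps with reward $k/(B\ell)$. Then enter a state $j$ drawn from its conditional law, with reward $j/\ell^2$.

The MDP $M_\sigma$ has two branches with disjoint states. After step $1$ it enters the main branch with probability $\zeta$, and the side branch otherwise. Rewards are zero outside payments, and actions matter only where stated. The main branch runs as follows.
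\begin{enumerate}
\item In steps $2,\dots,B+2$ it pays $i/N$, for a uniformly random wealth level $i$.
\item Through one waiting state per step, it moves to a uniformly random decision pair $(h,s)$, independent of $i$.
\item There, action $a$ leads to the \emph{option state} $\vartheta\in\Theta$ with probability $|\Theta|^{-1}(1+\chi_a(\vartheta)/(C_1N))$.
\item In option state $\vartheta$, action $1$ selects $\Gamma_0$. Any other action selects $\Gamma_1$ with probability $1-\vartheta$ and $\Gamma_2$ with probability $\vartheta$.
\item The process waits in one of three holding states. It pays the selected law in steps $H-B,\dots,H$.
\end{enumerate}
The total reward of this branch lies in $G_N$. Let $\nu^\pi_\sigma$ be its law under $\pi$, conditional on the branch. Let $\nu^*_\sigma$ maximize $\langle u_N,\nu^\pi_\sigma\rangle$ over policies. The side branch pays the law
\[
\bar\mu_\sigma=(\mu_N-\zeta\nu^*_\sigma)/(1-\zeta)
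\]
and then enters a sink. By Lemma \ref{lem:local}(a), this is a law when $\zeta\le c/N$. Each step uses at most $\max\{3B\ell+4,\ S/2+|\Theta|+5\}\le S$ states. Only the transitions depend on $\sigma$.

\subsection{No policy is good for two instances}

Consider maximizing the expectation of $u_N$ in the main branch. At level $i$, the optimal value of option state $\vartheta$ is $g_0(i)+f_i(t_i-\vartheta)_+$, by Lemma \ref{lem:lot}. By \eqref{eq:hinge}, the optimal value of action $a$ at a decision pair is $f_i\varphi_a(t_i)/(C_1N|\Theta|)$ plus a term that does not depend on $a$. So the correct action is better than every other by at least
\[
\Delta=\frac{c^3}{C_1N^3|\Theta|}\gtrsim S^{-7}.
\]
Let $\mathrm{err}_\sigma(\pi)$ be the probability, in the main branch, that $\pi$ takes an incorrect action at the decision pair. Then $\langle u_N,\nu^*_\sigma-\nu^\pi_\sigma\rangle\ge\Delta\,\mathrm{err}_\sigma(\pi)$.

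In $M_\sigma$ we have $\mu^\pi=\mu_N+\zeta(\nu^\pi_\sigma-\nu^*_\sigma)$. In particular, $\rho^*\ge\rho(\mu_N)$. Choose $\zeta=\Delta/(48N^3)$, which is at most $c/N$ for large $S$. If $\mathrm{err}_\sigma(\pi)\ge1/12$, then Lemma \ref{lem:local}(b) gives
\begin{equation}
\rho^*-\rho(\mu^\pi)\ge\frac{\zeta\Delta}{12}-2N^3\zeta^2=\frac{\zeta\Delta}{24}\gtrsim S^{-20}.\label{eq:gap}
\end{equation}
For a fixed $\pi$, the joint law of $(h,s,i)$ and of the action taken at $(h,s)$ does not depend on $\sigma$. Hence $\mathrm{err}_\sigma(\pi)+\mathrm{err}_{\sigma'}(\pi)\ge1/6$ for distinct $\sigma,\sigma'\in\Sigma$. Every policy therefore satisfies \eqref{eq:gap} for all but at most one $\sigma\in\Sigma$.

Suppose that the algorithm uses $m\le d/8-1$ bits. Fix its seed and an episode $k$. At most $2^m\le|\Sigma|/2$ policies can be played in that episode. So for at least half of the strings $\sigma$, \eqref{eq:gap} holds whatever the memory contains. Sum over $k$, and average over the seed and over $\sigma$. Some $M_\sigma$ then has $\E\,\reg(K)\gtrsim S^{-20}K$.

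Finally, the action of a Markov policy at $(h,s)$ is independent of $i$, and each action is correct for a fraction $1/A$ of the levels. So $\mathrm{err}_\sigma\ge1/2$, and the policy is not optimal by \eqref{eq:gap}.\qed

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Theorem \ref{thm:upper} gives (i)$\Rightarrow$(ii), and (ii)$\Rightarrow$(iii) is immediate. Suppose that (iii) holds and (i) fails. Fix $A=2$ and $H\ge H_0$. Let $K=S^{C'}$, with the integer $C'$ so large that the regret bound is $o(S^{-20}K)$. The memory is then $o(S^2)$, which contradicts Theorem \ref{thm:lower}. That theorem also gives (iv)$\Rightarrow$(i).

To prove (i)$\Rightarrow$(iv), take an optimal law $\mu_*$ and a bet $\tau\preceq\mu_*$ with $\rho(\tau)=\rho^*$. For $L>0$, let $Z$ be the set of pairs $(\beta,\pi)$ such that $|\beta|\le L$ and $\pi$ is a randomized Markov policy supported on the maximizers in \eqref{eq:bell}. The $Q$-values are continuous in $\beta$, so $Z$ is compact. Its fibers over $\beta$ are nonempty and convex. It follows that $Z$ is connected: a partition into two nonempty closed sets would project to such a partition of $[-L,L]$.

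On $Z$ we have $U_\beta(\mu^\pi)\ge U_\beta(\mu_*)\ge U_\beta(\tau)$. Lemma \ref{lem:sweep} gives a Markov policy $\pi_L$ with $U_\beta(\mu^{\pi_L})\ge U_\beta(\tau)$ for all $|\beta|\le L$. Any limit point $\pi$ as $L\to\infty$ satisfies $\tau\preceq\mu^\pi$, and is therefore optimal.\qed

\section{Proof of Theorem \ref{thm:cash}}\label{app:cash}

Call $U_\beta$ with $\beta\in[-\infty,0]$, and $\EVaR^+_\lambda$ with $\lambda>0$, the \emph{basic} functionals.

\subsection{Sufficiency}

An objective of the form \eqref{eq:cash} is nondecreasing for $\preceq$. So it suffices to find, for each basic $\Psi$ and each $\mu\ne\delta_0$, a bet $\tau\preceq\mu$ with $\Psi(\tau)=\Psi(\mu)$. For $U_\beta$ with finite $\beta$, use Lemma \ref{lem:tangent}. For $U_{-\infty}$, use the point mass at $U_{-\infty}(\mu)$.

Let $\Psi=\EVaR^+_\lambda$. The function $s\mapsto U_{1/s}(\mu)+\lambda s$ is convex by Fact \ref{fact:basic}(c). Suppose that it attains its infimum at some $s>0$. The corresponding function for the tangent bet at $\beta=1/s$ has the same value and derivative at $s$, and hence the same infimum. Otherwise the infimum is the limit as $s\to0$, which is $x=U_{+\infty}(\mu)$. Then $\int e^{\beta(y-x)}d\mu(y)\ge e^{-\lambda}$ for all $\beta>0$, so $\mu(\{x\})\ge e^{-\lambda}$. The bet $\tau_{e^{-\lambda},x}\st\mu$ has $\Psi$-value $x$.

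\subsection{Necessity}

Extend $\rho$ by cash additivity to all compactly supported laws on $\R$. It remains nondecreasing for $\preceq$. Fix $\mu$, and apply \eqref{eq:env} to $\mu\oplus M$ for large $M$. Translating back gives
\[
\tau_M=(1-p_M)\delta_{-M}+p_M\delta_{x_M}\preceq\mu,\qquad\rho(\tau_M)=\rho(\mu).
\]
For large $M$ we have $p_M>0$ and $\rho(\mu)\le x_M\le U_{+\infty}(\mu)$. Pass to a sequence $M\to\infty$ along which $x_M\to x$, $p_M\to p$ and $M^{-1}\log(1-p_M)\to\beta\in[-\infty,0]$. For $b\ne0$,
\[
U_b(\tau_M)=x_M+b^{-1}\log\big(p_M+(1-p_M)e^{-b(M+x_M)}\big).
\]
We choose a functional $\Psi$ such that
\begin{equation}
\Psi(\mu)\ge x,\qquad\text{and}\qquad\Psi(\nu)>x\ \Longrightarrow\ \tau_M\preceq\nu\text{ for large }M.\label{eq:support}
\end{equation}
Note first that $\tau_M\preceq\nu$ holds for large $M$ if some $b_0$ has $U_{b_0}(\nu)>x$ and $U_{b_0}(\tau_M)\to-\infty$. Indeed, for $b\ge b_0$ we get $U_b(\tau_M)\le x_M\le U_b(\nu)$. For $b\le b_0$ we get $U_b(\tau_M)\le U_{-\infty}(\nu)$.

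\textbf{Case $p=1$.} Let $\Psi=U_\beta$. We have $U_b(\tau_M)\to x$ for nonzero $b>\beta$, so $\Psi(\mu)\ge x$. We have $U_b(\tau_M)\to-\infty$ for $b<\beta$. If $\beta$ is finite, take $b_0$ slightly below $\beta$. If $\beta=-\infty$, then $\Psi(\nu)>x$ gives $\tau_M\st\nu$ for large $M$.

\textbf{Case $p=0$.} Let $\Psi=U_{+\infty}$, so that $\Psi(\mu)\ge x$. Take $b_0>0$ large.

\textbf{Case $0<p<1$.} Let $\lambda=\log(1/p)$ and $\Psi=\EVaR^+_\lambda$. Now $U_b(\tau_M)\to x-\lambda/b$, uniformly on $[b_1,\infty)$ for each $b_1>0$. So $\Psi(\mu)\ge x$. If $\Psi(\nu)>x$, choose $b_1$ with $x-\lambda/b_1<U_{-\infty}(\nu)$. Uniform convergence handles $b\ge b_1$, and monotonicity in $b$ handles $b\le b_1$.

By \eqref{eq:support}, $\Psi(\nu)>\Psi(\mu)$ implies $\rho(\nu)\ge\rho(\mu)$. Applying this to translates of $\nu$ gives $\Psi(\nu)-\rho(\nu)\le\Psi(\mu)-\rho(\mu)$ for all $\nu$. Define
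\begin{equation}
\mathrm{pen}(\Psi)=\sup_\nu\,[\Psi(\nu)-\rho(\nu)]\in[0,\infty].\label{eq:penalty}
\end{equation}
Then $\rho\ge\Psi-\mathrm{pen}(\Psi)$ for every $\Psi$, with equality at $\mu$ for the functional just chosen. Continuity gives $\rho(\tau_{q,y})\to0$ as $q\to0$ for every $y$, so $\mathrm{pen}(U_{+\infty})=\infty$. The case $p=0$ therefore does not occur, and \eqref{eq:cash} holds with the penalties \eqref{eq:penalty}.\qed

\subsection{The example \eqref{eq:ex}}\label{app:ex}

For $0<\beta\le1$, the functional $U_\beta$ is $e^B$-Lipschitz on $\cL_B$. Hence so is $\rho^\circ$. It is also nondecreasing for $\preceq$. The function $s\mapsto U_{1/s}(\mu)+(s-1)^2$ is convex and attains its minimum on $[1,\infty)$. The tangent bet at the minimizer has the same value and derivative there, and so the same minimum. Thus $\rho^\circ$ is a bet envelope.

Let $\nu$ be a law that is not a point mass, and let $x=\rho^\circ(\nu)$. For $\delta_x$, the only minimizer is $s=1$. For $\nu$, the derivative at $s=1$ is negative, so $s=1$ is not a minimizer. At each $s$, both penalized values are therefore at least $x$, and one of them is larger. It follows that $\rho^\circ(\frac12\nu+\frac12\delta_x)>x=\rho^\circ(\nu)=\rho^\circ(\delta_x)$.

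\section{Proof of Corollary \ref{cor:classic}}\label{app:cor}

(a) Choose an integer $B\ge2$ such that $u$ is not of the form $a+be_\beta$ on $[0,B]$. The conclusions of Lemma \ref{lem:local} hold with $u_N=u$ and with $\mu_N$ uniform. The rest of the proof of Theorem \ref{thm:lower} uses nothing else. So condition (iv) of Theorem \ref{thm:main} fails, and hence so does (iii).

(b) Let $g(q)=1-\rho(\tau_{1-q,1})\in[0,1]$, which is nondecreasing in $q$. Suppose that an algorithm has polynomial regret and subquadratic memory. We first show that
\begin{equation}
g(q)\gtrsim1/\log(1/q)\qquad\text{for small }q>0.\label{eq:log}
\end{equation}
This is clear if $g(0+)>0$, so assume that $g(0+)=0$. For random variables $X,Y\in[0,B]$ and $\delta>0$, coherence gives
\[
\rho(X)-\rho(Y)\ge\rho(X-Y)\ge-\delta-B\,g\big(\mathbb P(|X-Y|>\delta)\big).
\]
So $\rho$ is continuous. By Theorems \ref{thm:main} and \ref{thm:cash}, it has the form \eqref{eq:cash} with the penalties \eqref{eq:penalty}.

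Averaging independent copies does not decrease $\rho$. The law of large numbers and continuity then give $\rho\le U_0$. The functional $\EVaR^+_\lambda$ is positively homogeneous and exceeds the mean on $\tau_{e^{-\lambda},1}$, so $c_+\equiv\infty$. Since $\rho\ne U_0$, homogeneity also gives $c_-(0)=\infty$. The identity $U_\beta(sX)=sU_{s\beta}(X)$ gives $c_-(\beta)=\lambda/|\beta|$ for finite $\beta<0$, where $\lambda=c_-(-1)$. The value $\lambda=0$ would give $\rho=U_0$. Hence $\rho\le\EVaR^-_\lambda$ for some finite $\lambda>0$. For $b>0$,
\[
U_{-b}(\tau_{1-q,1})-\lambda/b\le\min\{1,\ \log(1/q)/b\}-\lambda/b.
\]
Splitting at $b=2\log(1/q)$ proves \eqref{eq:log}.

It remains to see that \eqref{eq:log} rules out polynomial regret. Let $q=1/(2K)$ and $\Delta=g(q/2)/2$. Consider two MDPs with $H=2$ and a single choice. A safe action yields total reward $1-\Delta$ in both. A risky action yields the law $\delta_1$ in the first MDP and $\tau_{1-q,1}$ in the second. A policy that takes the risky action with probability at least $1/2$ loses at least $\Delta$ in the second MDP. Any other policy loses at least $\Delta g(1/2)>0$ in the first. The runs of the algorithm on the two MDPs can be coupled to coincide with probability at least $1/2$. So on one of them $\E\,\reg(K)\gtrsim K\Delta\gtrsim K/\log K$, a contradiction.\qed

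\end{document}
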